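# Differentiating Through Feasibility Seeking: Nearly Tight Bounds on the Unrolling Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasibility-seeking layers, introduced in FSNet, repair a neural network's prediction by using it as the warm start for minimizing the squared constraint violation. With gradient descent, under the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, the forward pass converges on a time scale of $\kappa$ iterations. The existing analysis transfers this rate to the backward pass through an assumption on the Jacobians. We show that, without this assumption, the worst-case time scale of the backward pass is $\kappa^2$, up to logarithmic factors, when the error is measured in root mean square over warm starts. We construct linear constraints and a cube of warm starts, at distance $\mathrm{poly}(\kappa)$ from feasibility, on 99% of which the unrolled Jacobian has error at least $0.99$ for $\Omega(\kappa^2/\log^3\kappa)$ iterations. Conversely, for smooth constraints with bounded derivatives, the PL condition and a standard step size, we prove that the error after $K$ iterations decays as $\exp(-cK/\kappa^2)$. This upper bound is dimension-free and requires no uniqueness of the feasible point or identification of active constraints.

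## 1 Introduction

Neural networks can approximate the solutions of parametric optimization problems very quickly, but their outputs are rarely feasible. FSNet, proposed by Nguyen and Donti [1], passes the prediction $y$ to an iterative method that minimizes the constraint violation. The resulting point $\mathsf{FS}(y)$ depends on $y$ only through the initialization, so training differentiates through the iterations. In practice, the Jacobian of $\mathsf{FS}$ is replaced by that of the $K$-step map $\mathsf{FS}^K$, and the depth $K$ determines the time and memory cost of the backward pass.

To control this replacement, [1, Assumption 3] postulates that

$$\|J\mathsf{FS}^K(y)-J\mathsf{FS}(y)\|\le L_{FS}\,\|\mathsf{FS}^K(y)-\mathsf{FS}(y)\|. \tag{1}$$

For gradient descent, the Jacobians then inherit the forward rate $\exp(-\Omega(K/\kappa))$. A simple example shows that (1) can fail at a particular warm start (Section 3.2). One might still expect the forward rate to hold for typical warm starts, at least when the constraints are linear. We show that it does not, and we identify the rate that does hold.

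Our contributions are the following:

- **A nearly quadratic lower bound.** We construct linear constraints in $O(\log\kappa)$ variables, and a cube of warm starts with polynomially bounded violation, for which the mean Jacobian error stays close to $1$ for $\Omega(\kappa^2/\log^3\kappa)$ iterations. By then, the forward error is $\exp(-\Omega(\kappa/\log^3\kappa))$.

- **A nearly matching upper bound.** Under smoothness of the constraints, a standard step size and the PL condition, the root-mean-square error along any segment of warm starts decays as $\exp(-cK/\kappa^2)$. The bound does not depend on the number of variables or constraints. It also covers nonconvex constraints, with a larger prefactor.

- **The worst-case unrolling depth.** For linear constraints and a wide range of initial violations, the depth needed for accuracy $\varepsilon$ is $\kappa^2\log(1/\varepsilon)$, up to a factor $O(\log^3\kappa)$.

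## 2 Related Work

**Convergence of unrolled derivatives.** The study of derivatives of iterative methods goes back at least to Gilbert [2], and truncation is analyzed in [3]. For smooth contractions with factor $\rho$, the error is $O(K\rho^K)$, and its initial growth is known as the curse of unrolling [4, 5]. Bolte, Pauwels and Vaiter [6] treat nonsmooth iterations whose generalized Jacobians are contractions, obtaining the rate $(\sqrt\rho+\epsilon)^K$ in the semialgebraic piecewise smooth case. In these bounds, the forward and backward time scales agree up to logarithmic factors. Feasibility seeking is generally not a contraction, even when the feasible point is unique. The truncation analysis in [1, Lemma 2] restores contraction by assuming that the iterates enter a strongly convex region, and its constant is exponential in the entry time. To our knowledge, neither a uniform rate under the PL condition nor a nearly quadratic separation of the two time scales was previously known for this iteration.

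**Truncation in Sobolev spaces.** Bourdaud and Meyer [7] and Oswald [8] proved that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$. Musina and Nazarov [9] showed that, in this range, it strictly increases the seminorm of every sign-changing function. Our upper bound rests on a quantitative relative of the boundedness theorem: in suitable norms, taking the positive part increases the $H^s$ norm by a factor of only $1+O((s-1)^2)$.

**Folding constructions.** Our lower bound borrows three ideas. A slowly rotating half-plane approximates the absolute value with little loss of length, as in the 1-Lipschitz networks of Murari, Furuya and Schönlieb [10, Appendix A]. Iterated absolute values encode exponentially many directions with few inequalities, as in Ben-Tal and Nemirovski [11]. Repeated folds create exponentially many crossings, as in Smale's horseshoe [12] and Telgarsky's depth separation [13]. Our task is to realize such folds by gradient descent on one fixed linear system while controlling its global condition number.

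## 3 Unrolled Feasibility Seeking

### 3.1 Feasibility-seeking step

We fix a problem instance with constraints $g(s)\le0$ and $h(s)=0$, where $s\in\mathbb R^n$. Write

$$\psi=(g,h),\qquad r=(g^+,h),\qquad \phi=\|r\|^2,\qquad A=J\psi,\qquad E=\sum_i r_i\nabla^2\psi_i .$$

Unmarked norms are Euclidean norms or the induced operator norms. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Multiplying all constraints by a common factor does not change gradient descent with step size $1/L_\phi$, where $L_\phi$ is the smoothness constant of $\phi$. We therefore normalize $L_\phi=2$, which gives

$$s_0=y,\qquad s_{k+1}=s_k-A(s_k)^\top r(s_k). \tag{2}$$

Set $\mathsf{FS}^K(y)=s_K$ and $\mathsf{FS}(y)=\lim_k s_k$. We consider warm starts on a segment $\Sigma=\{y+te:|t|\le1\}$ with $\|e\|=1$.

**Assumption 1.** The map $\psi$ is $C^3$. There are constants $\kappa,R\ge1$ and $\Lambda\ge0$ such that $\|r\|\le R$ on $\Sigma$, and the following hold on a convex set containing all iterates started from $\Sigma$:

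- (a) *Step size:* $\|A\|^2+\|E\|\le1$.
- (b) *PL condition:* $\|A^\top r\|^2\ge\|r\|^2/\kappa$.
- (c) *Bounded derivatives:* $\|D^2\psi\|,\|D^3\psi\|\le\Lambda$.

Condition (a) is the usual sufficient condition for $\phi$ to be $2$-smooth. Condition (b) is the PL inequality with minimum value zero and constant $\mu_\phi=L_\phi/\kappa$. For linear constraints, $\Lambda=0$ and (a) reads $\|A\|\le1$.

Polyak's argument [14] gives $\phi(s_{k+1})\le(1-1/\kappa)\phi(s_k)$. Summing the step lengths, we obtain

$$\|r(s_k)\|\le Re^{-k/(2\kappa)},\qquad \|s_{k'}-s_k\|\le3\kappa R\,e^{-k/(2\kappa)}\quad(k\le k'\le\infty). \tag{3}$$

We will verify (b) through the following observation. For linear constraints satisfied by the origin, $\langle A^\top r,s\rangle\ge\|r\|^2$. Hence, for such constraints,

$$\phi(s)\ge\|s\|^2/\kappa\ \text{ for all }s\quad\Longrightarrow\quad\text{(b) holds on }\mathbb R^n. \tag{4}$$

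### 3.2 Jacobian error

No pointwise guarantee follows from Assumption 1. In the variables $(a,b)$, consider

$$a/2=0,\qquad (a+b)/2\le0,\qquad (a-b)/2\le0 .$$

Here $\|A\|\le1$ and $\phi\ge(a^2+b^2)/12$, so $\kappa=12$ is valid and $\mathsf{FS}\equiv0$. From $y=(-1,0)$, the iterates are $(-(3/4)^k,0)$, and both inequalities stay strict. The derivative of $\mathsf{FS}^K$ in the second coordinate therefore has norm $1$ for every $K$, and (1) fails for every $L_{FS}$.

We thus measure the error on average:

$$\mathcal E_K(\Sigma)=\left(\frac12\int_{-1}^1\Big\|\frac{d}{dt}\big(\mathsf{FS}^K-\mathsf{FS}\big)(y+te)\Big\|^2dt\right)^{1/2}.$$

This is the root-mean-square error of a Jacobian–vector product. By Fubini's theorem, bounds for all segments parallel to an edge of a cube give bounds for a uniformly random warm start in that cube.

## 4 Convergence Analysis

We first state the lower bound (Section 4.1), then the upper bound (Section 4.2), and finally their consequence for the unrolling depth (Section 4.3). The proofs are in Appendix A.

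### 4.1 Slow convergence of the backward pass

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and every integer $T\ge1$, there exist $O(T+\kappa)$ linear constraints in $n=O(\log\kappa)$ variables and a cube $Y=\bar y+[-1,1]^n$ with the following properties.*

1. *Conditions (a) and (b) hold on $\mathbb R^n$, and $\|r\|\le C(T+\kappa)^{15}$ on $Y$.*
2. *The origin is the only feasible point, so $J\mathsf{FS}\equiv0$.*
3. *For every segment $\Sigma=\{y+te_1:|t|\le1\}\subset Y$ and every $K\le T$,*

$$\mathcal E_K(\Sigma)\ \ge\ \frac12\int_{-1}^1\Big\|\frac d{dt}\mathsf{FS}^K(y+te_1)\Big\|\,dt\ \ge\ \exp\!\Big(-\frac{C(K+\kappa)\log^3\kappa}{\kappa^2}\Big).$$

To interpret this result, take $\kappa$ large and $T=\lfloor c\kappa^2/\log^3\kappa\rfloor$ with $c$ small. Each step is nonexpansive, so $\|J\mathsf{FS}^K(y)e_1\|$ is at most $1$ and nonincreasing in $K$ for almost every $y$. By Markov's inequality, it is at least $0.99$ for all $K\le T$ on 99% of the cube. Meanwhile, (3) bounds the forward error at depth $T$ by $\exp(-\Omega(\kappa/\log^3\kappa))$. For most warm starts, (1) therefore requires $L_{FS}\ge\exp(\Omega(\kappa/\log^3\kappa))$.

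The construction folds the segment in half once every $\Theta(\kappa)$ iterations. Each fold roughly halves its diameter, in line with (3), but removes only an $O(\log^3\kappa/\kappa)$ fraction of its length. The forward error follows the diameter, whereas the mean Jacobian error is proportional to the length.

### 4.2 Convergence of unrolled Jacobians

**Theorem 2.** *Suppose that Assumption 1 holds. Let $G=0$ if every $g_i$ is convex and $h$ is affine, and let $G=3\Lambda\kappa R$ otherwise. Then $\mathsf{FS}$ is Lipschitz on $\Sigma$, and for every $K\ge0$,*

$$\mathcal E_K(\Sigma)\le C\,e^{2G}\big((1+\Lambda)R\big)^{1/\kappa}\exp(-cK/\kappa^2).$$

For convex constraints and $\varepsilon\le1/2$, a depth of $O\big(\kappa^2\log(1/\varepsilon)+\kappa\log((1+\Lambda)R)\big)$ thus suffices, however often the active set changes. The theorem also applies to the truncated scheme of [1], which runs $K$ steps but differentiates only the first $K'$. Its error relative to full unrolling is at most $\mathcal E_{K'}+\mathcal E_K$.

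The exponent has a short explanation. We show that one iteration increases a Sobolev norm of order $1+\theta/4$ by a factor $\exp(O(\theta^2))$, with no term linear in $\theta$. Interpolating with (3) gives an error of order $\exp(CK\theta^2-cK\theta/\kappa)$. The best choice of $\theta$ is of order $1/\kappa$.

### 4.3 Required unrolling depth

Let $K^\star(\kappa,R,\varepsilon)$ be the least depth from which $\mathcal E_K(\Sigma)\le\varepsilon$ holds for all linear systems and segments satisfying Assumption 1 with parameters $\kappa$ and $R$.

**Corollary 1.** *If $\kappa$ exceeds an absolute constant, $0<\varepsilon\le1/2$, and $(\kappa\log(1/\varepsilon))^{32}\le R\le\varepsilon^{-\kappa}$, then*

$$c\,\frac{\kappa^2}{\log^3\kappa}\,\log\frac1\varepsilon\ \le\ K^\star(\kappa,R,\varepsilon)\ \le\ C\,\kappa^2\log\frac1\varepsilon .$$

## 5 Conclusion

For feasibility seeking by gradient descent, smooth constraints and the PL condition give exponential convergence of unrolled derivatives in mean square. The worst-case time scale is $\kappa^2$ up to logarithmic factors, already for linear constraints.

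Several questions remain. Our bounds differ by a factor $\log^3\kappa$, and they do not cover the L-BFGS solver used in the experiments of [1]. The hard instances depend on the horizon $T$ and have linearly dependent active constraints, so a constraint qualification might permit a better rate. Finally, the Jacobian error oscillates: its signed average over a segment is bounded by the forward error. Our results concern the accuracy of per-sample derivatives and do not give a lower bound on the number of training steps.

## Appendix A: Analysis and Proofs

### A.1 Proof of Theorem 1

For a matrix $B$ with $\|B\|\le1$, define

$$\mathsf S_{B,b}(z)=z-B^\top(Bz-b)^+,\qquad \mathsf S_B=\mathsf S_{B,0}.$$

This map is $1$-Lipschitz in $b$. It is also $1$-Lipschitz in $z$, since its linear pieces are $I-B^\top DB$ with $D$ a diagonal $0/1$ matrix. The map $\mathsf S_B$ is positively homogeneous, and expanding the square gives

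$$\|\mathsf S_B(z)\|^2\le\|z\|^2-\|(Bz)^+\|^2. \tag{5}$$

We first build a fold from constraints that are switched on and off (Lemmas 1 and 2). We then generate the switching with fixed constraints (Lemma 3) and iterate the fold.

#### A.1.1 Tracking a moving cone

**Lemma 1.** *Let $B_0,\dots,B_{N-1}$ have norm at most $1$. Suppose that the cones $\mathcal C_k=\{z:B_kz\le0\}$ satisfy $\operatorname{dist}(z,\mathcal C_k)\le H\|(B_kz)^+\|$ for all $z$. Let $p_0,\dots,p_N$ be unit vectors with $\|p_{k+1}-p_k\|\le\Delta$, such that the projection of $p_k$ onto $\mathcal C_k$ is a positive multiple of $p_{k+1}$. If $2NH^2\Delta^2<1$, then the iterates $z_0=p_0$, $z_{k+1}=\mathsf S_{B_k}(z_k)$ satisfy*

$$\langle z_N,p_N\rangle\ge1-2NH^2\Delta^2 .$$

*Proof.* Let $\bar z_0=p_0$, and let $\bar z_{k+1}$ be the projection of $\bar z_k$ onto $\mathcal C_k$. Then $\bar z_k=\rho_kp_k$ with $0<\rho_k\le1$. The vector $\bar z_k-\bar z_{k+1}$ lies in the polar cone of $\mathcal C_k$, and it has norm at most $\Delta$ because $p_{k+1}\in\mathcal C_k$.

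Put $r_k=(B_kz_k)^+$. Since $B_k\bar z_{k+1}\le0$,

$$\langle z_{k+1},\bar z_{k+1}\rangle\ge\langle z_k,\bar z_{k+1}\rangle\ge\langle z_k,\bar z_k\rangle-\Delta\operatorname{dist}(z_k,\mathcal C_k)\ge\langle z_k,\bar z_k\rangle-H\Delta\|r_k\|.$$

By (5), the potential $U_k=\langle z_k,\bar z_k\rangle-\|z_k\|^2/4$ satisfies

$$U_{k+1}-U_k\ge\|r_k\|^2/4-H\Delta\|r_k\|\ge-H^2\Delta^2.$$

Let $a=\langle z_N,\bar z_N\rangle$. As $|a|\le\|z_N\|$, we get

$$\tfrac34-NH^2\Delta^2\le U_N\le a-\tfrac{a^2}4\le\tfrac14+\tfrac a2 .$$

Thus $a\ge1-2NH^2\Delta^2>0$, and $\langle z_N,p_N\rangle=a/\rho_N\ge a$. ∎

#### A.1.2 A nearly lossless fold

Using a separate row for each position of a rotating half-plane would make the norm of the constraint matrix large. We instead encode $\Theta(2^\ell)$ positions with $O(\ell)$ rows forming a matrix of bounded norm.

**Lemma 2.** *For every sufficiently large integer $\ell$, put $\tau=2^{\ell+1}$. There exist a matrix $B\in\mathbb R^{m\times(2\ell+2)}$ with $m=12\ell+6$, row submatrices $B_0,\dots,B_{\tau-1}$, and a unit vector $e$ such that*

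$$\|B\|\le\tfrac12,\qquad\|(Bz)^+\|\ge\|z\|/14\quad\text{for all }z. \tag{6}$$

*Moreover, whenever $|\langle z,e\rangle|\le1$ and $\|z\|\le\ell$, the map $\Phi=\mathsf S_{B_{\tau-1}}\circ\dots\circ\mathsf S_{B_0}$ satisfies*

$$\|\Phi(z)\|\le2,\qquad\big|\langle\Phi(z),e\rangle-|\langle z,e\rangle|\big|\le\epsilon_\ell:=C_0\ell^3/\tau, \tag{7}$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* **Step 1: The rows.** Let $N=2^\ell$. Set $\beta_i=2^{-i}$ for $1\le i<\ell$, and $\beta_\ell=2^{1-\ell}$. For $t\in[-1,1]$, define

$$x_0=1,\qquad x_1=t,\qquad x_{i+1}=|x_i|-\beta_i\quad(1\le i\le\ell).$$

By induction, $|x_i|\le2^{1-i}$ for $1\le i\le\ell$. Hence $X(t)=(x_0,\dots,x_\ell)$ has norm in $[1,2]$, and it is $\sqrt\ell$-Lipschitz in $t$. Write $\hat X=X/\|X\|$.

From now on, $t$ is a multiple of $4/N$. Then $x_{\ell-1}\in\{0,\pm4/N\}$, so $|x_\ell|=2/N$ and $x_{\ell+1}=0$.

Write $z=(w_0,\dots,w_\ell)$ with $w_i=(w_{i,1},w_{i,2})\in\mathbb R^2$, and set $w_{\ell+1}=0$. Define

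$$L_i^{\pm}(z)=\pm w_i-w_{i+1}-\beta_iw_0\quad(1\le i\le\ell),\qquad W(z)=\tfrac12w_{0,1}-w_{2,1}+w_{1,2}.$$

The rows of $14B$ are the following linear forms, each taken with both signs: the coordinates of all $L_i^+$ and $L_i^-$, the form $W$, and the coordinates of $z$. Each of the maps $(L_i^+)_i$ and $(L_i^-)_i$ has norm at most $3$. Therefore $\|14B\|^2\le4\cdot9+2\cdot\frac94+2<49$. The coordinate rows give the second part of (6).

**Step 2: The cones.** Let $\sigma_i$ be the sign of $x_i(t)$, with the sign of zero taken to be positive. Let $B(t)$ consist of the rows corresponding to $\pm L_i^{\sigma_i}$, for all $i$, and to $+W$.

For any $z$, the vectors $d_i=w_i-x_iw_0$ satisfy $d_0=d_{\ell+1}=0$ and $\sigma_id_i=d_{i+1}+L_i^{\sigma_i}(z)$. It follows that

$$\|z-X(t)\otimes w_0\|\le\ell\Big(\sum_i\|L_i^{\sigma_i}(z)\|^2\Big)^{1/2}. \tag{8}$$

For $\zeta\in\mathbb R^2$, we have $L_i^{\sigma_i}(X(t)\otimes\zeta)=0$ and $W(X(t)\otimes\zeta)=\langle\nu(t),\zeta\rangle$, where $\nu(t)=(1-|t|,t)$. The cone of $B(t)$ is therefore

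$$\mathcal C(t)=\{X(t)\otimes\zeta:\langle\nu(t),\zeta\rangle\le0\}.$$

Since $\|\nu(t)\|\ge1/\sqrt2$, the point $z'=X(t)\otimes w_0$ is within $2\sqrt2\,W(z')^+$ of this cone. Also, $W(z')^+\le W(z)^++\frac32\|z-z'\|$. Together with (8), this gives

$$\operatorname{dist}(z,\mathcal C(t))\le H\|(B(t)z)^+\|,\qquad H=C\ell.$$

Let $B_*$ consist of $B(-1)$ and the row corresponding to $-W$. Its cone is the line spanned by $e=\hat X(-1)\otimes(-1,0)$. The same distance bound holds for $B_*$, by the same argument with $|W|$ in place of $W^+$.

**Step 3: Flattening.** The first $N$ steps use $B_*$. Its rows come in opposite pairs, so $\mathsf S_{B_*}=I-\tilde B^\top\tilde B$, where $\tilde B$ contains one row from each pair. This map fixes $e$ and has norm at most $1-H^{-2}$ on $e^\perp$. For large $\ell$, these steps bring $z$ within $\ell(1-H^{-2})^N\le1/N$ of $\langle z,e\rangle e$.

**Step 4: Folding.** Let $t_0,\dots,t_N$ run from $-1$ to $1$ and back in steps of $4/N$. The remaining $N$ steps use $B(t_1),\dots,B(t_N)$. Denote their composition by $\Psi$.

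The projection of $\hat X(t_k)\otimes\zeta$ onto $\mathcal C(t_{k+1})$ is

$$\langle\hat X(t_k),\hat X(t_{k+1})\rangle\;\hat X(t_{k+1})\otimes\zeta',$$

where $\zeta'$ is the projection of $\zeta$ onto the half-plane $\langle\nu(t_{k+1}),\cdot\rangle\le0$. The scalar factor is positive for large $\ell$. We apply Lemma 1 to two sequences of the form $p_k=\hat X(t_k)\otimes\zeta_k$.

For the first sequence, take $\zeta_k=(-1,0)$, which lies in every half-plane. Then $p_0=p_N=e$.

For the second sequence and $k\le N/2$, let $\zeta_k$ be the unit vector along $(-t_k,1-|t_k|)$. This is the direction of $\nu(t_k)$ turned counterclockwise by a right angle. As $t$ increases, $\nu(t)$ turns counterclockwise, by an angle $O(1/N)$ per step. For $k<N/2$, the vector $\zeta_k$ thus lies outside the next half-plane and projects to a positive multiple of $\zeta_{k+1}$. We reach $\zeta_{N/2}=(-1,0)$ and keep this value afterwards. Then $p_0=-e$ and $p_N=e$.

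Both sequences admit $\Delta=C\sqrt\ell/N$, so Lemma 1 gives $\langle\Psi(\pm e),e\rangle\ge1-C\ell^3/N$. By (5), $\|\Psi(\pm e)\|\le1$. Since $\Psi$ is positively homogeneous and nonexpansive, Step 3 now yields (7). ∎

#### A.1.3 Generating the switching with fixed constraints

A row can be switched off by increasing its right-hand side. The next lemma produces prescribed right-hand sides from auxiliary variables, robustly with respect to their initialization.

**Lemma 3.** *Let $P\ge1000$, and let $B$ satisfy (6) and have $m\le P$ rows. Let $1/P\le\alpha\le1/400$, $\lambda=1-\alpha$, and $1\le T\le P$. Suppose that $b_0,\dots,b_T\in\mathbb R^m$ satisfy $\|b_k\|\le P\lambda^k$.*

*Then there is a system of $2m+T+1$ linear constraints in the variables $z$, $u\in\mathbb R^m$ and $\omega\in\mathbb R$ whose only feasible point is the origin, and which satisfies (a) and (b) everywhere with $\kappa=1/\alpha$.*

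*Moreover, there is a point $(\bar u,\bar\omega)$ of norm at most $2P^{15}$ with the following property. If $\|(u_0,\omega_0)-(\bar u,\bar\omega)\|_\infty\le1$, then iteration (2) obeys $z_{k+1}=\mathsf S_{B,\tilde b_k}(z_k)$, where*

$$\|\tilde b_k-b_k\|\le P^{-3}\lambda^k \tag{9}$$

*for every $k\le T$ such that $\|z_i\|\le P\lambda^i$ for all $i<k$.*

*Proof.* **Construction.** Choose $\gamma_1,\dots,\gamma_T\in\mathbb R^m$ so that the piecewise linear function $\Gamma(\chi)=\sum_{l=1}^T\gamma_l(\chi-\lambda^l)^+$ satisfies

$$\Gamma(\lambda^k)=b_{k+1}-\tfrac34b_k\qquad(0\le k<T).$$

These values have norm at most $2P\lambda^k$, and $\Gamma(\lambda^T)=0$. Consecutive nodes are $\alpha\lambda^k$ apart. Hence all slopes have norm at most $4P^2$, and $\|\gamma_l\|\le8P^2$.

With $\xi=P^{-5}$, the constraints are

$$\sqrt\alpha\,\omega=0,\qquad \tfrac12u=0,\qquad Bz-\xi u\le0,$$

$$\xi\big(\omega-\xi^{-3}\lambda^l-\langle\gamma_l,u\rangle\big)\le0\qquad(1\le l\le T).$$

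Set $\bar u=b_0/\xi$ and $\bar\omega=\xi^{-3}$.

**Conditioning.** The constraint matrix is the sum of a block diagonal matrix of norm at most $1/2$ and a matrix of norm at most $\xi\big(1+\sqrt{T(1+64P^4)}\big)\le1/2$. This proves (a).

The origin is feasible. By (6), $\|z\|/14\le\|(Bz-\xi u)^+\|+\xi\|u\|$, so

$$\phi\ge\alpha\omega^2+(\tfrac14-\xi^2)\|u\|^2+\|z\|^2/392\ge\alpha\|(z,u,\omega)\|^2.$$

Thus no other point is feasible, and (4) proves (b).

**Dynamics.** Put $\tilde b_k=\xi u_k$, $\chi_k=\xi^3\omega_k$, and $\pi_{k,l}=(\chi_k-\lambda^l-\xi^2\langle\gamma_l,\tilde b_k\rangle)^+$. Iteration (2) becomes $z_{k+1}=\mathsf S_{B,\tilde b_k}(z_k)$, together with

$$\chi_{k+1}=\lambda\chi_k-\xi^2\sum_l\pi_{k,l},\qquad \tilde b_{k+1}=\tfrac34\tilde b_k+\sum_l\gamma_l\pi_{k,l}+\xi^2(Bz_k-\tilde b_k)^+ .$$

We prove (9) and $|\chi_k-\lambda^k|\le(k+1)P^{-8}\lambda^k$ by simultaneous induction. The initial errors are at most $\xi\sqrt m$ and $\xi^3$, respectively, so both bounds hold at $k=0$.

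Suppose that they hold at some $k<T$, and that $\|z_k\|\le P\lambda^k$. Then $\|\tilde b_k\|\le2P\lambda^k$ and

$$|\pi_{k,l}-(\lambda^k-\lambda^l)^+|\le(P^{-7}+16P^{-7})\lambda^k .$$

In particular, $\pi_{k,l}\le2\lambda^k$. Hence $\xi^2\sum_l\pi_{k,l}\le2P^{-9}\lambda^k\le P^{-8}\lambda^{k+1}$, which gives the bound for $\chi_{k+1}$.

We also have $\|\sum_l\gamma_l\pi_{k,l}-\Gamma(\lambda^k)\|\le136P^{-4}\lambda^k$ and $\xi^2\|(Bz_k-\tilde b_k)^+\|\le3P^{-9}\lambda^k$. Therefore

$$\|\tilde b_{k+1}-b_{k+1}\|\le(\tfrac34P^{-3}+137P^{-4})\lambda^k\le P^{-3}\lambda^{k+1}.\qquad∎$$

#### A.1.4 Iterating the fold

**Step 1: The instance.** Let $\ell$ be the largest integer with $2^{\ell+2}\le\kappa$, and take the objects of Lemma 2. Then $\kappa/4<\tau\le\kappa/2$. After an orthogonal change of the $z$ coordinates, we may assume that $e=e_1$. Throughout, we take $\kappa_0$ sufficiently large. Set

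$$q=\tfrac12-2\epsilon_\ell\in[\tfrac13,\tfrac12],\qquad\lambda=q^{1/\tau},\qquad\alpha=1-\lambda\in\Big[\frac1{2\tau},\frac2\tau\Big].$$

Round $T$ up to a multiple of $\tau$, which increases it by less than $\kappa$, and put $P=2T$. Define radii and centers by

$$a_j=q^j,\qquad o_j=-\frac{a_j}{2(1-q)}.$$

Then $|o_j|\le a_j$ and $o_{j+1}=o_j+a_j/2$.

For $k=j\tau+i$ with $0\le i<\tau$, let

$$b_k=o_jBe+\ell a_j\mathbf 1_i,$$

where $\mathbf 1_i$ is the indicator vector of the rows of $B$ absent from $B_i$. Since $a_j\le3\lambda^k$, we have $\|b_k\|\le3(1+\ell\sqrt m)\lambda^k\le P\lambda^k$.

Apply Lemma 3 and set $\bar y=(o_0e,\bar u,\bar\omega)$. The numbers of variables and constraints are as claimed. Parts 1 and 2 of the theorem follow from $1/\alpha\le\kappa$ and $\|r(s)\|\le\|s\|$.

**Step 2: One stage.** Write $\eta_j=\langle z_{j\tau},e\rangle-o_j$. Call a warm start in $Y$ *$j$-good* if

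$$|\eta_i|\le a_i\quad\text{and}\quad\|z_{i\tau}-o_ie\|\le\ell a_i\qquad\text{for all }i\le j.$$

Every point of $Y$ is $0$-good, since $\sqrt{2\ell+2}\le\ell$.

We claim that, when $(j+1)\tau\le T$, a $j$-good start satisfies $\|z_k\|\le P\lambda^k$ for all $k\le(j+1)\tau$, and

$$\|z_{(j+1)\tau}-o_je-\Phi(z_{j\tau}-o_je)\|\le\epsilon_\ell a_j. \tag{10}$$

By induction on $j$, the norm bound holds up to time $j\tau$. From that time, consider the reference trajectory obtained by applying $\mathsf S_{B_0},\dots,\mathsf S_{B_{\tau-1}}$ successively to $z_{j\tau}-o_je$ and adding $o_je$. By (5), it stays within $\ell a_j$ of $o_je$. At its $i$th step, the rows absent from $B_i$ therefore satisfy $Bz\le b_k$. Consequently, the reference trajectory follows exactly the maps $\mathsf S_{B,b_k}$.

As long as the norm bound holds, (9) shows that each step increases the distance between the true and reference trajectories by at most $P^{-3}a_j$. This distance is thus at most $\tau P^{-3}a_j\le\epsilon_\ell a_j$. In turn, the next iterate satisfies

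$$\|z_{k+1}\|\le(\ell+2)a_j\le3(\ell+2)\lambda^{k+1}\le P\lambda^{k+1}.$$

The norm bound therefore persists through the stage, and the claim follows.

Combining (7), (10) and the homogeneity of $\Phi$, we obtain for every $j$-good start

$$\big|\eta_{j+1}-(|\eta_j|-a_j/2)\big|\le2\epsilon_\ell a_j, \tag{11}$$

as well as $\|z_{(j+1)\tau}-o_{j+1}e\|\le3a_j\le\ell a_{j+1}$. Hence such a start is $(j+1)$-good whenever $|\eta_{j+1}|\le a_{j+1}$.

**Step 3: Counting crossings.** Fix a segment as in part 3, and regard $\eta_j$ as a continuous function of $t\in[-1,1]$. A *$j$-crossing* is a closed interval of $j$-good starts on which $\eta_j$ equals $a_j$ at one endpoint and $-a_j$ at the other. Since $\eta_0(t)=t$, the interval $[-1,1]$ is a $0$-crossing.

Split a $j$-crossing at a zero of $\eta_j$. By (11), $\eta_{j+1}\le-a_{j+1}$ at this zero, and $\eta_{j+1}\ge a_{j+1}$ at both endpoints. By continuity, each of the two pieces contains a $(j+1)$-crossing. Whenever $j\tau\le T$, there are thus $2^j$ different $j$-crossings with disjoint interiors, and

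$$\frac12\int_{-1}^1|\eta_j'(t)|\,dt\ge2^ja_j=(1-4\epsilon_\ell)^j\ge e^{-8\epsilon_\ell j}.$$

Given $K\le T$, take $j=\lceil K/\tau\rceil$. Since every step is nonexpansive, $\|\frac d{dt}\mathsf{FS}^K(y+te_1)\|\ge|\eta_j'(t)|$ almost everywhere. Finally, $8\epsilon_\ell j\le C(K+\kappa)\log^3\kappa/\kappa^2$. This proves the second inequality in part 3. The first follows from Cauchy–Schwarz and $\mathsf{FS}\equiv0$. ∎

Appending a variable with the constraint $s_{n+1}=0$ preserves the theorem and makes $2$ the smallest smoothness constant of $\phi$. The lower bound therefore holds with step size exactly $1/L_\phi$.

### A.2 Proof of Theorem 2

#### A.2.1 Fractional norms

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|t-t'|$. For scalar- or vector-valued $w\in L^2(\mathbb T)$, Parseval's identity gives

$$[w]^2:=\iint_{\mathbb T^2}\frac{\|w(t)-w(t')\|^2}{|t-t'|^{3/2}}\,dt\,dt'=\sum_{j\in\mathbb Z}\mu_j\|\hat w_j\|^2,$$

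where $\mu_j=\int_{-1/2}^{1/2}4\sin^2(\pi jt)\,|t|^{-3/2}dt\ge c|j|^{1/2}$.

For $\delta\in(0,1]$ and $\theta\in[0,1]$, define the Hilbert norms

$$\|w\|_{(\theta)}^2=\sum_j(1+\delta^2\mu_j)^\theta\|\hat w_j\|^2.$$

Thus $\|w\|_{(0)}$ is the $L^2$ norm, and $\|w\|_{(1)}^2=\|w\|_{(0)}^2+\delta^2[w]^2$. We use the same notation for the induced operator norms. The Stein–Weiss theorem [15], applied to these weighted $\ell^2$ spaces, states that a linear operator $S$ bounded in both endpoint norms satisfies

$$\|S\|_{(\theta)}\le\|S\|_{(0)}^{1-\theta}\,\|S\|_{(1)}^\theta. \tag{12}$$

Suppose that a matrix function $V$ satisfies $\|V(t)\|\le a$ and $\|V(t)-V(t')\|\le b|t-t'|^{1/2}$. The triangle inequality and $\int_{-1/2}^{1/2}|t|^{-1/2}dt\le4$ give $[Vw]\le a[w]+2b\|w\|_{(0)}$. By (12), multiplication by $V$ then satisfies

$$\|V\|_{(\theta)}\le a+2\delta b. \tag{13}$$

#### A.2.2 The positive part has only a second-order cost

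**Lemma 4.** *Let $\mathcal I$ be a finite or countable family of disjoint open arcs of $\mathbb T$, none equal to $\mathbb T$. For scalar $w$, define $Qw=\sum_{I\in\mathcal I}\mathbf 1_I\,(w-w_I)$, where $w_I$ is the mean of $w$ on $I$. There is an absolute constant $M$ such that, for all $\delta\in(0,1]$ and $\theta\in[0,1]$,*

$$\|\mathrm{Id}-Q\|_{(\theta)}\le e^{M\theta^2}.$$

*Proof.* **Step 1: A Hardy inequality.** We first prove the classical estimate

$$\int_I|w-w_I|^2\,d_I^{-1/2}\le C\iint_{I^2}\frac{|w(t)-w(t')|^2}{|t-t'|^{3/2}}, \tag{14}$$

where $d_I(t)$ is the distance from $t$ to the endpoints of $I$. Distance along $I$ is at least distance on the circle, so it suffices to treat a real interval. By scaling and symmetry, we may take $I=(0,1)$ and replace $d_I(t)$ by $t$.

Let $\bar w_j$ and $\sigma_j^2$ be the mean and variance of $w$ on $I_j=(0,2^{-j})$. Then $|\bar w_{j+1}-\bar w_j|\le\sqrt2\,\sigma_j$. A dyadic decomposition and Young's convolution inequality give

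$$\int_0^1|w-\bar w_0|^2t^{-1/2}dt\le C\sum_{j\ge0}2^{-j/2}\Big(\sum_{i\le j}\sigma_i\Big)^2\le C\sum_{j\ge0}2^{-j/2}\sigma_j^2.$$

The last sum equals $\frac12\sum_j2^{3j/2}\iint_{I_j^2}|w(t)-w(t')|^2$. A pair $(t,t')$ contributes only when $2^{-j}\ge|t-t'|$, so summing the geometric series proves (14).

**Step 2: Boundedness.** Pairs of points in a common arc contribute at most $[w]^2$ to $[Qw]^2$. For the other pairs, use $|Qw(t)-Qw(t')|^2\le2|Qw(t)|^2+2|Qw(t')|^2$ together with

$$\int_{\mathbb T\setminus I}|t-t'|^{-3/2}dt'\le4\,d_I(t)^{-1/2}\qquad(t\in I).$$

Their contribution is at most $16\sum_I\int_I|w-w_I|^2d_I^{-1/2}$, which is at most $C[w]^2$ by (14). Hence $[Qw]\le C[w]$.

**Step 3: Interpolating the reflection.** The operator $Q$ is an orthogonal projection in $L^2$, so $S=\mathrm{Id}-2Q$ satisfies $\|S\|_{(0)}=1$. By Step 2, $\|S\|_{(1)}\le e^b$ for an absolute constant $b>0$. By (12), $\|S\|_{(\theta)}\le e^{b\theta}$.

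Let $p\in\operatorname{ran}Q$ and $q\in\ker Q$ be unit vectors for $\|\cdot\|_{(\theta)}$. Since $S(q+p)=q-p$, we have $\|q-p\|_{(\theta)}^2\le e^{2b\theta}\|q+p\|_{(\theta)}^2$. This rearranges to $\langle p,q\rangle_{(\theta)}\ge-\tanh(b\theta)$. For $\alpha,\beta\ge0$, it follows that

$$\|\alpha p+\beta q\|_{(\theta)}^2\ge\alpha^2+\beta^2-2\alpha\beta\tanh(b\theta)\ge\beta^2/\cosh^2(b\theta).$$

Applying this to $w=Qw+(w-Qw)$ gives $\|\mathrm{Id}-Q\|_{(\theta)}\le\cosh(b\theta)\le e^{b^2\theta^2/2}$. ∎

To connect the lemma to constraints, let $u:\mathbb T\to\mathbb R$ be Lipschitz. Then $(u^+)'=\mathbf 1_{\{u>0\}}u'$ almost everywhere. Unless $u$ is positive everywhere, it vanishes at the endpoints of each component of $\{u>0\}$, so $u'$ has mean zero on each component. Therefore

$$(u^+)'=Qu', \tag{15}$$

where $Q$ is either an operator from Lemma 4 or the identity. The bound of Lemma 4 is trivial for the identity.

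#### A.2.3 Convergence of the derivatives

**Step 1: The derivative recursion.** Let $s_0:\mathbb T\to\Sigma$ traverse the segment forward and back at constant speed $4$. Put $s_k(t)=\mathsf{FS}^k(s_0(t))$ and $v_k=s_k'$. Write $A_k(t)=A(s_k(t))$ and $E_k(t)=E(s_k(t))$.

By (15), $(r\circ s_k)'=\mathbf Q_kA_kv_k$, where $\mathbf Q_k$ acts on each coordinate by an operator from Lemma 4 or by the identity. Differentiating (2) gives

$$v_{k+1}=(I-E_k-A_k^\top A_k)v_k+A_k^\top(\mathrm{Id}-\mathbf Q_k)A_kv_k .$$

The first matrix is positive semidefinite by (a). We can therefore write

$$v_{k+1}=V_k^\top\begin{pmatrix}\mathrm{Id}&0\\0&\mathrm{Id}-\mathbf Q_k\end{pmatrix}V_kv_k,\qquad V_k=\begin{pmatrix}(I-E_k-A_k^\top A_k)^{1/2}\\A_k\end{pmatrix}. \tag{16}$$

Note that $V_k^\top V_k=I-E_k$. In the convex case, $E_k\succeq0$, and we set $G_k=0$. Otherwise, we set $G_k=\Lambda Re^{-k/(2\kappa)}$, which bounds $\|E_k\|$ by (3). In both cases, $\|V_k(t)\|^2\le1+G_k$ and $\sum_kG_k\le G$.

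On the particular function $A_kv_k$, the operator $\mathbf Q_k$ multiplies each coordinate by $0$ or $1$ pointwise. Hence $\|v_{k+1}(t)\|\le(1+G_k)\|v_k(t)\|$ almost everywhere. All the curves $s_k$, and their uniform limit $s_\infty$, are thus $4e^G$-Lipschitz. In particular, $\mathsf{FS}$ is Lipschitz on $\Sigma$.

**Step 2: Growth of the fractional norm.** Let $D=(1+\Lambda)Re^G$. By (a), (c) and (3), the function $A_k$ is $4\Lambda e^G$-Lipschitz, and $E_k$ is $4\Lambda(1+R)e^G$-Lipschitz. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [16, Theorem X.1.1]. Consequently,

$$\|V_k(t)-V_k(t')\|\le C_1D\,|t-t'|^{1/2}$$

for an absolute constant $C_1\ge1$. Now choose

$$M_1=M+2,\qquad\theta=\frac1{32M_1\kappa},\qquad\delta=\frac{\theta^2}{2C_1D}.$$

By (13), multiplication by $V_k$ or $V_k^\top$ has $(\theta)$-norm at most $\sqrt{1+G_k}+\theta^2\le e^{G_k/2+\theta^2}$. The squared norm of a vector function is the sum of the squared norms of its coordinates. Lemma 4 therefore bounds the middle operator in (16) by $e^{M\theta^2}$, regardless of the number of constraints.

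Since $v_0$ is a square wave of amplitude $4$, we have $\|v_0\|_{(\theta)}\le\|v_0\|_{(1)}\le C$. We conclude that

$$\|v_k\|_{(\theta)}\le C\exp(G+M_1\theta^2k). \tag{17}$$

**Step 3: Combining the bounds.** Let $k\le k'\le k+2\kappa^2$. Split the Fourier series of $v_{k'}-v_k$ at the frequency $j_0=e^{k/(4\kappa)}/(\kappa R)$. Since this function is the derivative of $s_{k'}-s_k$,

$$\|v_{k'}-v_k\|_{(0)}\le2\pi j_0\,\|s_{k'}-s_k\|_{(0)}+C\delta^{-\theta}j_0^{-\theta/4}\,\|v_{k'}-v_k\|_{(\theta)}.$$

By (3), the first term is at most $Ce^{-k/(4\kappa)}$. For the second term, our choice of parameters gives

$$\delta^{-\theta}\le CD^\theta,\qquad j_0^{-\theta/4}\le CR^{\theta/4}e^{-2M_1\theta^2k},\qquad M_1\theta^2(k'-k)\le1.$$

Using (17) and $M_1\theta^2=1/(1024M_1\kappa^2)$, we obtain

$$\|v_{k'}-v_k\|_{(0)}\le Ce^{2G}\big((1+\Lambda)R\big)^{1/\kappa}e^{-ck/\kappa^2}.$$

Apply this estimate to consecutive terms of the sequence $k_i=K+i\lceil\kappa^2\rceil$. The bounds form a geometric series with ratio at most $e^{-c}$. Hence $v_{k_i}$ converges in $L^2$, and its limit is $s_\infty'$ because $s_k\to s_\infty$ uniformly. Summing the series bounds $\|v_K-s_\infty'\|_{(0)}=4\,\mathcal E_K(\Sigma)$ as claimed. ∎

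### A.3 Proof of Corollary 1

For linear constraints, $\Lambda=G=0$. Since $R^{1/\kappa}\le1/\varepsilon$, Theorem 2 gives $\mathcal E_K\le C\varepsilon^{-1}e^{-cK/\kappa^2}$. This is at most $\varepsilon$ once $K\ge C\kappa^2\log(1/\varepsilon)$.

For the lower bound, apply Theorem 1 with $T=\lceil\kappa^2\log(1/\varepsilon)\rceil$. For large $\kappa$, we have $C(T+\kappa)^{15}\le(\kappa\log(1/\varepsilon))^{32}\le R$, so the instance is admissible. If $c$ is sufficiently small and $\kappa$ is sufficiently large, part 3 of Theorem 1 gives $\mathcal E_K>\varepsilon$ for every $K\le c\kappa^2\log(1/\varepsilon)/\log^3\kappa$. ∎
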